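\documentclass[preprint,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\C}{\mathsf C}
\newcommand{\Cb}{\bar{\mathsf C}}
\newcommand{\T}{\mathsf T}
\newcommand{\un}{\mathsf u}
\newcommand{\Err}{\mathcal E}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{When can a learner beat the census?\\
Optimal learning curves for the binary broadcast model with a hidden tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On data generated by the binary symmetric broadcast process, a linear classifier
converges to the majority vote of the $N$ leaves, or census, which is strictly worse
than belief propagation (BP). We ask how many samples $P$ are needed to do better by a
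learner that has unlimited computing power but does not know the order of the leaves.
We work at fixed noise $\varepsilon$ and large depth. Between the Kesten--Stigum
threshold $\varepsilon_\star\approx0.080$ of the overlap tree and the reconstruction
threshold $\varepsilon_c\approx0.146$, we prove that the optimal learning curve is a
step at $P\simeq\log N/I_\infty$, where $I_\infty$ is the mutual information between
the two halves of an infinite tree. Below the step, the training set is worthless and
the census is asymptotically optimal. Above it, the BP error is attained. If the signs
of the coordinates are also unknown, the step goes from chance to BP. For
$\varepsilon<\varepsilon_\star$ the barrier disappears, and a number of samples
independent of $N$ comes arbitrarily close to BP. Finally, at any noise
$0<\varepsilon<1/2$, we show that the optimal cross-entropy per leaf of a generative
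model is an explicit infinite staircase in $P/\log N$.
\end{abstract}

\maketitle

\section{Introduction}

Tree-based generative models make it possible to ask precisely what a learner gains
from the hierarchical organization of its
data~\cite{mossel2016,cagnetta2024,ren2026}. The simplest of them is the broadcast
process, in which a root spin is copied with noise down a binary tree.
Garnier-Brun, Kulka and Lucibello~\cite{gkl} recently developed a replica theory for a
linear classifier trained to recover the root from the $N$ leaves. Their learning
curve has two descents and ends at the error of the census, the majority vote of the
leaves. The first descent takes $N^\omega$ samples. They observe that $\omega$
vanishes at a noise $\varepsilon_\star$, which they identify as the Kesten--Stigum
(KS) threshold of the \emph{overlap tree}, the product of two independent samples.
Since belief propagation (BP) is more accurate than the census, they ask whether richer
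learners display a third descent, and whether feature learning could bring it to
smaller sample sizes.

In this work, we determine the earliest point at which this third descent can occur.
A learner that is given the tree needs no training, so we consider all learners that
treat the input coordinates symmetrically. This class contains networks of any width
and depth with a fully connected, i.i.d.\ initialized first layer, trained by gradient
descent or Adam~\cite{ng2004,li2021}. For noise between $\varepsilon_\star$ and the
reconstruction threshold $\varepsilon_c$, we prove that no such learner gains anything
over the census before $\log N/I_\infty$ samples, with $I_\infty$ an explicit mutual
information. Just above this point, the whole gap to BP can be closed, computation
being unrestricted. Below $\varepsilon_\star$, any diverging number of samples
suffices. Thus $\varepsilon_\star$, found in Ref.~\cite{gkl} for linear estimators, is
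a phase boundary of the learning problem itself.

The closest earlier results come from information flow on trees. Mossel and
Peres~\cite{mp2003} showed that, for a fixed alphabet, the histogram of the leaves
forgets the root when the KS parameter is less than one. A data set with unordered
coordinates is such a histogram, on the alphabet $\{\pm1\}^{P+1}$, so their theorem
covers the case of unknown signs when $P$ is fixed. Their argument uses a central
limit theorem in fixed dimension. Here the alphabet grows polynomially in $N$, most of
its letters may never be observed, and the lowest levels of the tree may be visible in
the data. In the other direction, $O(\log N)$ samples are known to reveal the tree for
$\varepsilon<\varepsilon_c$~\cite{mossel2004,dmr2011,rochsly2017}, without a sharp
constant. Thresholds comparing an information measure with $\log N$ also appear in the
alignment of two databases~\cite{cmk2018,dck2019}, which resembles a single level of
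our problem. Inference of the root on an unknown tree has also been studied for
restricted classes of algorithms~\cite{mossel2016,km2022}.

Our main contribution is the lower bound. It cannot be deduced from the impossibility
of finding the tree, because prediction does not require the tree: below
$\varepsilon_\star$, the BP error is approached while even neighboring leaves are
unresolved. We prove instead, in total variation, that the data depend on the top of
the test tree only through its census.

The paper proceeds as follows. Section~\ref{sec:data} defines the problem and collects
the statistics we need. Section~\ref{sec:theory} states the learning curves and
derives the lower bound from a smoothing estimate. Section~\ref{sec:discussion}
discusses the results. The remaining proofs are given in the appendices.

\section{Hierarchical data with a hidden tree}
\label{sec:data}

\subsection{The learning problem}

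Consider a binary tree of depth $\ell$ with $N=2^\ell$ leaves. The \emph{height}
$h(v)$ of a vertex is its distance to the leaves. The root spin $y=\pm1$ is uniform,
and each spin $\sigma_v$ differs from that of its parent with probability
$\varepsilon\in(0,1/2)$, independently across edges. The leaf spins form the input
$\bm x$. We write
\begin{equation}
 \theta=1-2\varepsilon,\qquad r=2\theta^2,\qquad \beta=\log_2r,\qquad \omega=1-2\beta .
\end{equation}
The thresholds $\varepsilon_c$ and $\varepsilon_\star$ correspond to $r=1$ and
$r=\sqrt2$. The noise is fixed and known, limits are taken as $\ell\to\infty$, and
$\log$ is the natural logarithm. Constants denoted $C$ do not depend on $\ell$.

Let $(\bm x^\nu,y^\nu)$, $\nu=0,\dots,P$, be independent samples, and let $g$ be a
hidden, uniformly random permutation of the coordinates. The learner receives
$(g\bm x^\nu,y^\nu)_{\nu=1}^P$ and $g\bm x^0$, and predicts $y^0$. We denote its
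smallest possible error by $\Err^{\rm perm}_\ell(P)$. We define
$\Err^{\rm sign}_\ell(P)\ge\Err^{\rm perm}_\ell(P)$ in the same way when $g$ also
multiplies each coordinate by an independent uniform sign, common to all samples.

These are also the optimal errors of equivariant algorithms on the original data.
Indeed, the error of such an algorithm is unchanged by $g$, and any rule becomes
equivariant if it starts by applying a random $g$. The networks mentioned above are
permutation equivariant. They are also sign equivariant when the law of their initial
weights is symmetric.

\subsection{Statistics of the census and of belief propagation}

For a vertex $v$, define the normalized census and its sign,
\begin{equation}
 W_v=(2\theta)^{-h(v)}\sum_{i\text{ below }v}x_i,\qquad S_v=\sign W_v,
\end{equation}
with $\sign0=0$, and let $\lambda_h=\E[\sigma_vS_v]>0$ for $h(v)=h$. Let $m_h$ be the
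posterior mean of the root of a tree of height $h$, given its leaves. We write
$\Err_{\rm cens}$ and $\Err_{\rm BP}$ for the errors of the census and of BP at
infinite depth.

We often use the \emph{cluster representation}: each edge is open with probability
$\theta$, an open edge copies the spin, and a closed edge draws a new uniform one. We
also need the following facts for $\varepsilon<\varepsilon_c$.
\begin{enumerate}
\item[(F1)] If $\bm e\in\{0,\pm1,\pm2\}^N$ and $\|\bm e\|_1\le s$, then
$\Pp(|\bm e\cdot\bm x|>t)\le2\exp[-t^2/(Cs^{1+\beta})]$.
\item[(F2)] As $h(v)\to\infty$, $W_v$ converges in $L^2$ to a limit without atoms.
Uniformly in $h(v)$, $S_v$ equals a function of the spins at most $R$ levels below $v$
with probability tending to one as $R\to\infty$.
\item[(F3)] At every depth, the majority is the best predictor of $y$ among functions
of the census. Moreover, $\lambda_h\downarrow\lambda_\infty>0$.
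\item[(F4)] $\Err_{\rm BP}<\Err_{\rm cens}<1/2$.
\item[(F5)] If the leaves are observed through independent binary symmetric channels
with a fixed positive correlation, the law of the posterior mean of the root has the
same weak limit as the law of $m_h$.
\end{enumerate}
Fact (F5) is the theorem of Yu and Polyanskiy~\cite[Theorem~1]{yp}. The others are
elementary, and are proved in Appendix~\ref{app:census}.

Let $I_h$ be the mutual information between the leaves of two sibling subtrees of
height $h$. Their joint law has density $1+\theta^2m_hm_h'$ with respect to the
product of its marginals, so that
\begin{equation}
 I_h=\sum_{n\ge1}\frac{\theta^{4n}\,(\E\,m_h^{2n})^2}{2n(2n-1)},\qquad
 I_\infty=\lim_{h\to\infty}I_h .
 \label{eq:I}
\end{equation}
The variable $m_{h+1}$ is the conditional expectation of $m_h$ given the next level,
which does not determine $m_h$. Hence $I_h$ is strictly decreasing. Its limit is
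positive exactly when $\varepsilon<\varepsilon_c$~\cite{brz1995,ekps2000}.

\section{An optimal learning theory}
\label{sec:theory}

\subsection{Learning curves}

\begin{theorem}[Classification]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\varepsilon_\star<\varepsilon<\varepsilon_c$ and
$\limsup PI_\infty/\log N<1$, then
\[
 \Err_\ell^{\rm perm}(P)\to\Err_{\rm cens},\qquad \Err_\ell^{\rm sign}(P)\to\tfrac12 .
\]
\item[(ii)] If $0<\varepsilon<\varepsilon_c$ and $\liminf PI_\infty/\log N>1$, then
both errors tend to $\Err_{\rm BP}$.
\item[(iii)] If $0<\varepsilon<\varepsilon_\star$, then
$\lim_{P\to\infty}\limsup_{\ell\to\infty}\Err_\ell(P)=\Err_{\rm BP}$ for both errors.
\end{enumerate}
\end{theorem}

Part (i) is proved below. For part (ii), proved in Appendix~\ref{app:above}, the
learner draws a tree from the posterior and runs BP on the majorities of its largest
subtrees. This tree may contain mistakes at many scales. Since the census of a subtree
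is much smaller than its size, even a small fraction of misplaced leaves could ruin
it, and the work lies in showing that this does not happen. Part (iii) is proved in
Appendix~\ref{app:low} and uses only the inner products between samples.

The same tools give the learning curve of a generative model. Let $\mathcal L_\ell(P)$
be the entropy of $g\bm x^0$ given the training set, divided by $N$. This is the
smallest achievable test cross-entropy per leaf.

\begin{theorem}[Generation]
\label{thm:gen}
Let $0<\varepsilon<1/2$ and $P/\log N\to c\in(0,\infty)$, with $cI_h\neq1$ for every
finite $h$. With or without hidden signs,
\begin{equation}
 \mathcal L_\ell(P)\to\log2-\sum_{h\ge0:\ cI_h>1}2^{-h-1}I_h .
 \label{eq:stair}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The hierarchy is learned from the bottom up,
with a jump at each $c=1/I_h$. For $\varepsilon_\star<\varepsilon<\varepsilon_c$,
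these jumps accumulate at the classification threshold. None of them, taken alone,
improves the classification error.

\subsection{Sufficiency of the census}
\label{sec:lower}

Theorem~\ref{thm:main}(i) follows from a stronger statement.

\begin{proposition}
\label{prop:suff}
Under the assumptions of Theorem~\ref{thm:main}(i), there is a depth $d\to\infty$ with
the following property. Condition on arbitrary values of the depth-$d$ spins of all
$P+1$ trees. If the spins of the test tree are rearranged in any way, the law of
$(g\bm x^\nu)_{\nu=0}^P$ changes by at most $N^{-\omega/8+o(1)}$ in total variation.
With hidden signs, the same bound holds for any change of the depth-$d$ spins.
\end{proposition}

Up to $o(1)$, the observations can thus be simulated from the depth-$d$ census of the
test tree and from randomness independent of $y^0$. By (F3), the error is at least
that of the majority at depth $d$, up to $o(1)$, and this tends to $\Err_{\rm cens}$.
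The census attains this value without training. With hidden signs, the observations
are asymptotically independent of $y^0$. This proves Theorem~\ref{thm:main}(i).

\subsubsection{The data set as a convolution}

Additional samples can be discarded, so we may assume that $P/\log N\to c>0$ with
$cI_\infty<1$. Fix $h_0$ such that $cI_{h_0}<1$. We view the $Q=P+1$ samples as rows.
The \emph{type} $Z_v\in\{\pm1\}^Q$ of a vertex lists its spins in all rows. We write
$\un$ for the uniform law on types, and $\T_w$ for the law of the type of a child
whose parent has type $w$.

A \emph{block} is the $Q\times2^{h_0}$ array of leaf spins below a vertex of height
$h_0$. We give the learner the multiset of all blocks, from which the shuffled inputs
can be generated. Let $\C_H(z)$ be the law of this multiset for a tree of height $H$
and root type $z$. We extend $\C_H$ linearly to signed measures on types, and set
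\[
 \Cb_H=\C_H(\un),\qquad \Delta_H(z)=\C_H(z)-\Cb_H .
\]
Products of measures denote convolution for the union of multisets. This product is
commutative, and the broadcast process reads $\C_{H+1}(w)=\C_H(\T_w)^2$.

We measure a perturbation after mixing it with the blocks of a large subtree. With
$L=\ell-\lceil\sqrt\ell\rceil$, let
\[
 \|\mu\|_{(j)}=\max_z\|\mu\,\C_{L+j}(z)\|_1 .
\]
This seminorm does not increase when $j$ increases, or when $\mu$ is multiplied by a
probability measure. Moreover,
\begin{equation}
 \|\mu\mu'\|_{(j+1)}\le\|\mu\|_{(j)}\|\mu'\|_{(j)},
 \label{eq:submult}
\end{equation}
because each factor can use one half of the larger subtree. This use of independent
summands is in the spirit of Le Cam's operator method~\cite{lecam1960}. We write
$\mu\lesssim t$ if $\|\mu\|_{(j)}\le N^{o(1)}t$ for some constant $j$, uniformly in
the types involved. We only chain a bounded number of such estimates.

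\begin{lemma}[Smoothing]
\label{lem:smooth}
Suppose that $cI_{h_0}<1$. There is $\kappa\in(0,1/30]$ such that, for any fixed
$\eta\in(0,\kappa]$, with $k=\lfloor\eta\ell\rfloor$ and
$H_i=2\lfloor\kappa\ell\rfloor+ik$,
\begin{equation}
 \Delta_{H_i}(z)\lesssim2^{-(\ell-H_i)/2}\le4^{-k}
 \qquad\text{whenever } i\ge1\text{ and }H_i\le\ell-4k .
 \label{eq:smooth}
\end{equation}
\end{lemma}

In words, one type among the $n$ of its level has an influence of at most about
$n^{-1/2}$, as if a central limit theorem held. The lemma is proved in
Appendix~\ref{app:smooth}, and it is the only step that uses $cI_{h_0}<1$. It is not
enough by itself, since the bound becomes trivial at the root.

\subsubsection{Contraction at the rate of the overlap tree}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Write a type as $(\sigma,\zeta)$, with $\sigma$ the test spin. The effect of
exchanging two test spins is
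\[
 \Gamma_H(\zeta,\zeta')=\C_H(+,\zeta)\,\C_H(-,\zeta')-\C_H(-,\zeta)\,\C_H(+,\zeta').
\]
It is antisymmetric in $(\zeta,\zeta')$. Take $\eta=\min(\kappa,\omega/40)$ and
$M=2^k$.

Consider two independent trees of height $H+k$, with root types $(+,\zeta)$ and
$(-,\zeta')$. Let $(\sigma_v,\zeta_v)$ and $(\sigma'_v,\zeta'_v)$, $v=1,\dots,M$, be
their types at height $H$. Exchanging $\sigma_v$ and $\sigma_v'$ for one $v$ after
another gives
\begin{equation}
 \Gamma_{H+k}(\zeta,\zeta')=\sum_{v=1}^M
 \E\Big[\frac{\sigma_v-\sigma'_v}{2}\,\Gamma_H(\zeta_v,\zeta'_v)\,R_v\Big],
 \label{eq:swap}
\end{equation}
where $R_v$ is a product of $2M-2$ measures $\C_H(\cdot)$.

Suppose that $\Gamma_H\lesssim b$ and $\Delta_H\lesssim M^{-2}$. By
Eq.~\eqref{eq:submult}, replacing every $R_v$ by $\Cb_H^{2M-2}$ has a total cost
$\lesssim b$. The remaining expectation factorizes, since the rows are independent.
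The test spins contribute $\theta^k$. The pair $(\zeta_v,\zeta_v')$ is within
$2P\theta^k$ of uniform in total variation, and $\Gamma_H$ has zero uniform mean by
antisymmetry. This gives a second factor $\theta^k$, and therefore
\begin{equation}
 \Gamma_{H+k}\lesssim(1+M\theta^{2k})\,b\lesssim r^k\,b .
 \label{eq:contract}
\end{equation}
The growth factor per level is $r=2\theta^2$, which is that of the mean census of the
overlap tree.

By Lemma~\ref{lem:smooth}, $\Gamma_{H_1}\lesssim2^{-(\ell-H_1)/2}$. We iterate
Eq.~\eqref{eq:contract} up to the last $H_i\le\ell-4k$. Since $r>1$ and
$H_1\le\ell/2$,
\[
 \Gamma_{H_i}\lesssim(r/\sqrt2)^{\ell-H_1}=2^{-\omega(\ell-H_1)/2}\le N^{-\omega/4}.
\]
Above $H_i$, the triangle inequality in Eq.~\eqref{eq:swap} loses a factor of at most
two per level, in the same seminorm. At most $5k$ levels remain. Hence, for some
constant $j$, $\|\Gamma_{L+j}\|_{(j)}\le N^{-\omega/8+o(1)}$.

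Let $d=\ell-L-j$. Given the $2^d=N^{o(1)}$ types at depth $d$, the multiset of blocks
has law $\prod_v\C_{L+j}(Z_v)$. Exchanging two test spins changes this law by at most
$\|\Gamma_{L+j}\|_{(j)}$, because the product contains a third factor. Any
rearrangement takes at most $2^d$ exchanges, which proves the first claim.

With hidden signs, we multiply each block by an independent uniform sign before
revealing it. This operation respects products and contracts $\|\cdot\|_1$, so
Lemma~\ref{lem:smooth} still holds. Now $\Delta_H(-z)=\Delta_H(z)$. For any integer
$K\ge1$, expanding the factors in order gives
\begin{equation}
 \prod_{v=1}^M\C_H(Z_v)=\sum_{|A|<K}\Cb_H^{M-|A|}\prod_{v\in A}\Delta_H(Z_v)
 +\sum_{|A|=K}R_A\prod_{v\in A}\Delta_H(Z_v),
 \label{eq:taylor}
\end{equation}
where $R_A=\Cb_H^{\max A-K}\prod_{v>\max A}\C_H(Z_v)$ is a probability measure.

Suppose that $\Delta_H\lesssim b\le M^{-2}$. Take $K=2$, and average over the types
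$Z_v$ located $k$ levels below a root of type $z$. The term $A=\emptyset$ does not
depend on $z$, and the remainder is $\lesssim M^2b^2\le b$. The density of $Z_v$ is
$\prod_\nu(1+\theta^kz_\nu Z_{v,\nu})$, whose even part is within $(Q\theta^k)^2$ of
one. The linear terms are thus $\lesssim M\theta^{2k}b$, and
$\Delta_{H+k}\lesssim r^kb$. The same iteration, using at each stage the better of
this bound and Eq.~\eqref{eq:smooth}, gives
$\|\Delta_{L+j}\|_{(j)}\le N^{-\omega/8+o(1)}$. The types at depth $d$ can then be
changed one at a time.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have located the third descent of Ref.~\cite{gkl} for the best learner that does
not know the tree. The KS parameter of the overlap tree, $r^2/2$, decides between two
behaviors. When it exceeds one, inner products between samples carry the large-scale
structure of each sample. When it is less than one, this route is closed.
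Proposition~\ref{prop:suff} shows that no other route opens before $\log N/I_\infty$
samples, however nonlinear the statistic and however many low levels of the tree are
known, provided that their number is bounded.

Classification and generation are therefore decoupled in both directions. For
$\varepsilon<\varepsilon_\star$ and $1\ll P\ll\log N$, the BP error is attained while
the cross-entropy per leaf is still that of fair coins. For
$\varepsilon_\star<\varepsilon<\varepsilon_c$ and $c$ just below $1/I_\infty$, the
cross-entropy per leaf is arbitrarily close to its minimum, while a sign-equivariant
classifier is still at chance.

Our results concern information, and we do not claim that the posterior can be sampled
efficiently. Polynomial-time tree reconstruction~\cite{mossel2004} reaches the BP
error with a larger multiple of $\log N$ samples. Whether a trained network can do so
is open. We have also left aside the window around $PI_\infty=\log N$, and the point
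$\varepsilon=\varepsilon_\star$. There, the sample scale of Ref.~\cite{gkl} is itself
logarithmic, so the two mechanisms may coexist.

\appendix

\section{Properties of the census}
\label{app:census}

\emph{(F1).} Put $U_v=\theta^{h(v)}\sum_{i\text{ below }v}e_i$. Then
\[
 \bm e\cdot\bm x=y\,U_{\rm root}+\sum_{v\neq\rm root}
 (\sigma_v-\theta\sigma_{{\rm parent}(v)})\,U_v
\]
is a sum of martingale differences. Since $\theta^2<1<r$, we have
$\sum_vU_v^2\le\sum_t\theta^{2t}s\min(s,2^{t+1})\le Cs^{1+\beta}$. Azuma's inequality
gives the claim.

\emph{(F2).} The same decomposition shows that $W_v$ is within $Cr^{-R/2}$, in $L^2$,
of the normalized census of the spins $R$ levels below $v$. This gives the convergence
of Ref.~\cite{ks1966}. Given these spins, the limit is a multiple of a signed sum of
$2^R$ nondegenerate i.i.d.\ variables. By the Kolmogorov--Rogozin inequality, its
atoms have mass $O(2^{-R/2})$ for every $R$, so it has none. The statement on $S_v$
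follows.

\emph{(F3).} The numbers $n_t$ of positive spins at depth $t$ form a Markov chain.
Given $n_t$, the number $n_{t+1}$ is a sum of independent Bernoulli variables. Raising
$n_t$ by one raises two of their parameters. Sums of Bernoulli variables are
log-concave, so this raises $n_{t+1}$ in the likelihood ratio order. This property of
a kernel is stable under composition~\cite{karlin1968}. The likelihood ratio for $y$
is thus monotone in the census, and symmetry places the decision boundary at zero.
Hence $\lambda_h$ is the total variation distance between the laws of the census given
$y=\pm1$. It is nonincreasing by the Markov property. Its limit is positive because
the two limiting laws have means $\pm1$.

\emph{(F4).} The BP field $\artanh m$ at a vertex is the sum, over its children, of
their fields transformed by $t\mapsto\artanh(\theta\tanh t)$. This map is bounded and
$\theta$-Lipschitz. Consequently,
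\begin{equation}
 \text{hiding the leaves below a vertex at depth $d$ changes the root field by at most }
 C\theta^d .
 \label{eq:influence}
\end{equation}
This holds for every $\varepsilon$, also when other leaves are hidden.

By (F3), there is $p>0$ such that the root field exceeds $2p$ with probability at
least $2p$, at every depth. Fix a vertex $u$ whose depth satisfies $C\theta^d<p/2$.
With probability at least $p$, the leaves outside the subtree of $u$ produce a field
above $3p/2$ and contribute at most a constant $A$ to $W_{\rm root}$. Given these
leaves, $W_u<-A(2\theta)^d$ has probability bounded below. To see this, make all spins
$R$ levels below $u$ negative, which gives $W_u$ mean $-\theta^{-R}$ and bounded
variance. On the resulting event, the census is negative and the root field exceeds
$p$. The excess error of the census is therefore bounded below.

\section{Proof of the smoothing lemma}
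\label{app:smooth}

\subsection{Shuffled blocks have nearly maximal entropy}

Let $\varrho$ be the law of a block with uniform root type. A \emph{cloud} is the list
of the $m=2^{H-h_0}$ blocks of a tree of height $H=\lfloor\kappa\ell\rfloor$. Take
$n\le N/m$ independent clouds with root types $Z=(Z_1,\dots,Z_n)$, and list all their
blocks in a uniformly random order. Call this list $Y$, and let $\mathcal D(Z)$ be the
relative entropy of its law with respect to $\varrho^{\otimes nm}$.

\begin{lemma}
\label{lem:entropy}
Let $0<\varepsilon<1/2$ and $cI_{h_0}<1$. For $\kappa>0$ small enough and $\ell$
large:
(a) $\E\,\mathcal D(Z)\le N^{1-20\kappa}$ if the $Z_j$ are i.i.d.\ uniform;
(b) $\mathcal D(Z)=o(N)$ uniformly in $Z$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $cI_{h_0}<1-2\delta$. For a set $A$ of $a\ge2$ blocks of a cloud
with uniform root, let $L_A$ be their joint density with respect to
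$\varrho^{\otimes a}$. The tree spanned by $A$ has $a-1$ branch points. Each
contributes to $\E\log L_A$ the mutual information between its two sides, so that
$\E\log L_A\le(a-1)QI_{h_0}$.

After contracting unbranched paths, these blocks depend on $O(aQ)$ independent signs.
Changing one sign flips, in one row, all the leaves below some vertex. This changes
the probability of the blocks of $A$ by a factor of at most
$(1-\varepsilon)/\varepsilon$. It changes the $\varrho$-probability of at most one
block, by at most the same factor. McDiarmid's inequality gives $\kappa_0>0$ such that
\[
 \Pp\big(L_A>N^{(1-\delta)(a-1)}\big)\le N^{-\kappa_0a}.
\]
Set $\kappa=\min(\kappa_0,\delta)/30$. Call a cloud \emph{bad} if this event occurs
for some $A$, and \emph{good} otherwise. A cloud is bad with probability
$p\le\sum_{a\ge2}(mN^{-\kappa_0})^a\le N^{-\kappa_0}$. Badness is invariant under
flipping a row, so it is independent of the root type. By Eq.~\eqref{eq:influence},
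conditioning on the root type multiplies the density of any $a\ge1$ blocks by at most
\begin{equation}
 \exp(CQa\theta^H)\le2^a .
 \label{eq:rootfactor}
\end{equation}

By convexity, we may condition on which clouds are bad. By data processing, we may
then treat the good and bad clouds separately. The bad ones contribute at most $CQNp$
on average, since every atom of $\varrho$ has mass at least $e^{-CQ}$.

Number the good clouds $1,\dots,n'$. Let $L_j$ be the density of cloud $j$, given
$Z_j$ and given that it is good. Write $Y$ for their shuffled list, $\pi$ for the
shuffle and $\mathcal H$ for entropy. Their contribution equals
\[
 \sum_j\E\log L_j(\text{cloud }j)+\mathcal H(\pi\mid Y,Z)-\log(n'm)! .
\]
We bound the entropy sequentially, as in Radhakrishnan's proof of Bregman's
theorem~\cite{radha1997}. Reveal the positions of the clouds in the order
$n',n'-1,\dots,1$. To encode those of cloud $j$, give each ordered $m$-tuple of the
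$jm$ remaining positions a weight proportional to $L_j$ of its content. Let
$\Lambda_j$ be the average of $L_j$ over these tuples. The numbers of tuples multiply
to $(n'm)!$, so the contribution is at most
$\sum_j\E\log\Lambda_j\le\sum_j\log\E\Lambda_j$.

Since $L_j$ integrates to one, $\E\Lambda_j$ is at most the supremum of the density,
given $Z_j$, of the content of a random tuple. Draw its positions one by one. Let $R$
count the draws that fall in cloud $j$ or in a cloud already visited. In case (a),
goodness and Eq.~\eqref{eq:rootfactor} bound the density, given the positions, by
$(1-p)^{-m}(2N^{1-\delta})^R$. Each draw is counted in $R$ with conditional
probability at most $2m/j$. Thus
\[
 \log\E\Lambda_j\le2mp+4m^2N^{1-\delta}/j .
\]
The total is $O\big((N^{1-\kappa_0}+N^{1-\delta+2\kappa})\log N\big)$, which proves
(a). In case (b), we apply the left side of Eq.~\eqref{eq:rootfactor} to every visited
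cloud. This adds at most $CQN\theta^H=o(N)$.
\end{proof}

\subsection{A first bound in total variation}

\begin{lemma}
\label{lem:seed}
With $H=\lfloor\kappa\ell\rfloor$, we have $\Delta_{2H}(z)\lesssim N^{-6\kappa}$.
\end{lemma}

\begin{proof}
In a tree of height $L$, select one vertex of height $H+1$ below each vertex of height
$2H+1$. With probability $(1-\theta^H)^Q\ge1/2$, independently, the path between them
contains a closed edge in every row. The selected vertices for which this happens have
i.i.d.\ uniform types. Except with probability $1/N$, there are at least
$n=\lceil N^{1-3\kappa}\rceil$ of them. Conditioning on everything outside the
subtrees of their first children, we obtain
\begin{equation}
 \|\mu\|_{(0)}\le\E\Big\|\mu\prod_{j=2}^n\C_H(\T_{w_j})\Big\|_1+\frac{\|\mu\|_1}{N},
 \qquad w_j\text{ i.i.d.\ uniform}.
 \label{eq:background}
\end{equation}

Draw $Z_j\sim\T_{w_j}$ for $j=1,\dots,n$, and generate $Y$ from $Z$. The $Z_j$ are
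independent given $w$, so Lemma~\ref{lem:entropy}(a) gives
\[
 n\,I(Z_1;Y\mid w)\le I(Z;Y\mid w)\le\E\,\mathcal D(Z)\le N^{1-20\kappa}.
\]
By Pinsker's inequality and Eq.~\eqref{eq:background},
$\E\|\C_H(Z_1)-\C_H(\T_{w_1})\|_{(0)}\le N^{-8\kappa}$.

The measures $\C_H$ attached to two children of a uniform parent are thus at mean
distance at most $2N^{-8\kappa}$. Take $\ell^2$ steps of the stationary chain that
moves from the type of a vertex to that of its sibling. The endpoints are independent
up to $Q\theta^{2\ell^2}$ in total variation. Hence
$\E\|\Delta_H(Z)\|_{(0)}\le N^{-7\kappa}$ for a uniform type $Z$.

Finally, below a root of height $2H$ and any type $z$, each of the $2^H$ types at
height $H$ has density at most $(1+\theta^H)^Q\le2$. Equation~\eqref{eq:taylor} with
$K=1$ places $\C_{2H}(z)$ within $2^{H+1}N^{-7\kappa}$ of a measure that does not
depend on $z$.
\end{proof}

\subsection{Amplification to the square-root rate}

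Lemma~\ref{lem:smooth} follows by induction from Lemma~\ref{lem:seed} and the next
statement.

\begin{lemma}
If $\Delta_H\lesssim4^{-k}$ and $H'=H+k\le\ell-4k$, then
$\Delta_{H'}\lesssim2^{-(\ell-H')/2}$.
\end{lemma}

\begin{proof}
Call two signed measures on types \emph{$q$-equivalent} if they have the same marginal
on every set of $q$ rows.

\emph{Step 1: only marginals of bounded order matter.} We claim that, for a large
constant $q$, any $q$-equivalent measures $\alpha$ and $\alpha'$ satisfy
\begin{equation}
 \C_{H'}(\alpha)-\C_{H'}(\alpha')\lesssim N^{-2}\|\alpha-\alpha'\|_1 .
 \label{eq:lowdeg}
\end{equation}
By the Jordan decomposition of $\alpha-\alpha'$, it suffices to prove the bound
$N^{-2}$ for probability measures. Use Eq.~\eqref{eq:taylor} with $M=2^k$. By
Eq.~\eqref{eq:submult}, the remainder is $\lesssim M^K4^{-kK}\le N^{-2}$ for a large
constant $K$.

Now fix $A$ with $|A|<K$. Given the open edges, the types in $A$ depend on the root
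type only through the rows in which $A$ is connected to the root. There are more than
$q$ such rows with probability at most $(QK\theta^k)^{q+1}$. The main terms for
$\alpha$ and $\alpha'$ thus differ by at most $M^K2^{K+1}(QK\theta^k)^{q+1}$ in total.
This is less than $N^{-2}$ for $q$ large.

\emph{Step 2: extraction of independent uniform types.} Let $f$ be the orthogonal
projection, in $L^2(\T_w)$, of the density $d\un/d\T_w$ onto polynomials of degree at
most $q$. Expanding in the product orthonormal basis gives $|f|\le(CQ)^q=:1/p$. The
measure $f\T_w$ is $q$-equivalent to $\un$. Hence $\T_w$ is $q$-equivalent to
$p\un+(1-pf)\T_w$, whose two terms are nonnegative.

Any $\C_L(z)$ is a mixture of products of $n=2^{L-H'}$ factors $\C_{H'}(\T_w)$. We
replace these factors one at a time using Eq.~\eqref{eq:lowdeg}, at a total cost
$\lesssim1/N$. Each new factor is a mixture that selects $\Cb_{H'}$ with probability
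$p$. Except with probability $1/N$, at least $n'=\lfloor pn/2\rfloor$ factors do so.
Since $\|\mu\|_{(j+1)}\le\max_z\|\mu\,\C_L(z)\|_{(j)}$, every signed measure satisfies
\begin{equation}
 \mu\lesssim\|\mu\,\Cb_{H'}^{\,n'}\|_1+\|\mu\|_1/N .
 \label{eq:iid}
\end{equation}

\emph{Step 3: symmetrization.} Let
$\psi(Z)=\sum_{1\le|B|\le q}\prod_{\nu\in B}z_\nu Z_\nu$. This function has zero
uniform mean, and $|\psi|\le(Q+1)^q$. The measures $\delta_z-\un$ and $\psi\un$ are
$q$-equivalent, so $\Delta_{H'}(z)-\C_{H'}(\psi\un)\lesssim N^{-2}$. For i.i.d.\
uniform types $Z_0,\dots,Z_{n'}$, commutativity gives
\[
 \C_{H'}(\psi\un)\,\Cb_{H'}^{\,n'}
 =\E\Big[\frac{\psi(Z_0)+\dots+\psi(Z_{n'})}{n'+1}\prod_{i=0}^{n'}\C_{H'}(Z_i)\Big].
\]
Its norm is at most $(Q+1)^q/\sqrt{n'}=N^{o(1)}2^{-(\ell-H')/2}$. We conclude by
Eq.~\eqref{eq:iid}.
\end{proof}

\section{Reaching the BP error above the threshold}
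\label{app:above}

We prove Theorem~\ref{thm:main}(ii) with hidden signs, which implies the other case.
Discarding samples, assume that $P/\log N\to c$, and fix $\delta>0$ with
$c(I_\infty-3\delta)>1$. All estimates are uniform over sample sizes $P-o(\log N)$.

The hidden map $g$ sends the indicator of the leaves below $u$ to a vector
$\bm w_u\in\{0,\pm1\}^N$. Let $T$ be the tree decorated by these vectors, and let
$X=(X^\nu)_{\nu=1}^P$ be the observed training inputs. A \emph{signed vertex}
$a=\pm u$ has vector $\bm w_a=\pm\bm w_u$, censuses
$W_a^\nu=(2\theta)^{-h(a)}\bm w_a\cdot X^\nu$ and signs $S_a^\nu$. Its parent, sibling
and children carry the same sign as $a$.

Let $T'$ be drawn from the law of $T$ given $X$. Then $T$ and $T'$ are conditionally
i.i.d., and $(T',X)$ has the same law as $(T,X)$. This is the Nishimori identity. As
in Ref.~\cite{mossel2004}, we proceed from the leaves upwards, but we allow sparse
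mistakes at every level.

\subsection{Regular data sets}

We first note a decorrelation bound. Take sets of vertices, with $p$ elements in
total, at mutual distances at least $R$. Then
\begin{equation}
 \text{their spins are independent across sets, up to $2p^2\theta^{R/2}$ in total
 variation.}
 \label{eq:decor}
\end{equation}
Indeed, the law of these spins is determined by the open paths between them. Ignoring
paths of length at least $R/2$ has an effect with probability at most
$p^2\theta^{R/2}$. The shorter paths of different sets use disjoint edges.

A \emph{test} is a function, bounded by one in absolute value, of the signs $S_v$ of
at most $J$ vertices. It \emph{fails} at tolerance $\delta'$ if its average over the
samples differs from its mean by more than $\delta'$.

\begin{lemma}
\label{lem:tests}
For all $J,\delta',A>0$, there is a constant $t$ with the following property. Any $t$
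fixed tests that use each vertex at most $J$ times all fail with probability at most
$N^{-A}$.
\end{lemma}

\begin{proof}
By (F2) and Eq.~\eqref{eq:decor}, the covariance of two tests tends to zero with their
distance, uniformly. Only boundedly many tests lie within a given distance of a given
test. So any signed average $V$ of the $t$ centered tests has a variance that vanishes
as $t\to\infty$, uniformly, and so does $q=\Pp(V>\delta'/2)$. If all tests fail, one
of these $2^t$ variables has a sample average above $\delta'$. Since $V\le2$, it
exceeds $\delta'/2$ on at least $\delta'P/4$ samples. This has probability at most
$2^{t+P}q^{\delta'P/4}$.
\end{proof}

For an integer $j\ge1$, the \emph{feature} of a vertex $b$ is the list of the signs
$S_v$ located $\min(j,h(b))$ levels below $b$. We choose $j$ so that the features of
two siblings, at any height, have mutual information at least $I_\infty-\delta$. For
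heights $h\le j$, this information is $I_h$. For larger heights, (F3) allows us to
degrade each $S_v$ to a binary symmetric observation of $\sigma_v$ with correlation
$\lambda_\infty$. Then (F5) and the formula~\eqref{eq:I} give the claim for $j$ large.

Set $4\delta_2=\lambda_\infty^2\theta^3(1-\theta^2)$. Call $u$ \emph{typical} if the
empirical joint law of the signs at most $j+1$ levels below $u$ is within $\delta_1$
of their true law in total variation. We take $\delta_1\le\delta_2$ so small that the
features of the children of a typical vertex have empirical mutual information at least
$I_\infty-2\delta$.

A \emph{template} is a full binary tree with $p\le(\log\ell)^3$ leaves, labeled by
signed vertices of $T$ with consistent heights. We attach the corresponding subtree of
$T$ below each leaf. We define the censuses of the upper vertices by
$W=(W_{\rm left}+W_{\rm right})/(2\theta)$, and hence also their features. The
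\emph{groups} of a set of vertices of $T$ are its components when vertices at distance
less than $\sqrt\ell$ are joined.

\begin{lemma}
\label{lem:regular}
There are constants $K_0,K_1,K_2$ such that, with probability $1-O(1/N)$:
\begin{enumerate}
\item[(R1)] For every $v$ of height at least $\log\ell$, only $o(P)$ samples have
$|W_v^\nu|\le\ell^{-1/2}$.
\item[(R2)] Every ball of radius $\sqrt\ell$ contains at most $K_0$ atypical vertices.
\item[(R3)] Suppose that, at all but $K_0$ internal vertices of a template, the
features of the two children have empirical mutual information at least
$I_\infty-3\delta$. Then its labels form at most $K_1$ groups.
\item[(R4)] No set of at most $(\log\ell)^3$ vertices forming at most $K_1$ groups
contains $K_2$ pairs $(a,a')$, using each vertex at most twice, whose tests
$S_aS_{a'}$ all fail at tolerance $\delta_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
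By (F2), the event in (R1) has probability at most some $q\to0$ in each sample. It
occurs in a fraction $|\log q|^{-1/2}$ of the samples with probability at most
$2^P\exp(-P|\log q|^{1/2})$. A union bound gives (R1).

There are $N^{G+o(1)}$ templates, or sets of at most $(\log\ell)^3$ vertices, with $G$
groups. Here the $o(1)$ is uniform in $G$. Lemma~\ref{lem:tests} with $A=3$ gives
(R2). Once $K_1$ is chosen, the same lemma with $A=K_1+2$ gives (R4).

For (R3), fix a template with $G$ groups. Labels lying one below the other are in the
same group, since their heights differ by at most $p$. Apply Eq.~\eqref{eq:decor} to
the labels that lie below no other label. Each configuration of their spins has
probability at least $\varepsilon^p$ when the groups are made independent. Over all
$P$ samples, the true law of the data below the labels is therefore at most twice the
law with independent groups.

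The latter law is unchanged if we permute the samples independently in each group.
Condition on the data, and keep only these permutations random. Start with one class
per group, and visit the template from the bottom up. Whenever the two children of a
vertex belong to different classes, merge these classes. There are $G-1$ merges. At
each merge, the relative permutation of the two classes is uniform, given the relative
permutations within all current classes.

By the method of types, two sequences over bounded alphabets, randomly aligned, have
empirical mutual information at least $s$ with probability at most $(P+1)^Ce^{-Ps}$.
For $s=I_\infty-3\delta$, this is at most $N^{-1-\delta_3}$ with $\delta_3>0$. Thus
(R3) fails with probability at most
\[
 \sum_{G>K_1}N^{G+o(1)}\,N^{-(1+\delta_3)(G-1-K_0)},
\]
which is $O(1/N)$ for $K_1$ large.
\end{proof}

\subsection{Defects of a posterior sample}

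Set
\[
 K=3(K_0+K_2),\qquad k=\lceil(\log\ell)^2\rceil,\qquad D=\lceil2k/\beta\rceil,\qquad
 \gamma=\ell K2^{-D}.
\]
From the bottom up, we define the \emph{defects} of $T'$, and a height-preserving map
$\varphi$ from its vertices to the signed vertices of $T$. A vertex is \emph{active}
if it is a defect or has a defect at most $D$ levels below it. Otherwise it is
\emph{quiet}.
\begin{itemize}
\item A leaf is not a defect. It is mapped to the signed leaf with the same vector.
\item For an internal vertex $u$, select a child, quiet if possible, and let
$\varphi(u)$ be the parent of its image. The vertex $u$ is a defect if both children
are active, or if their images are not siblings.
\end{itemize}
If $u$ is not a defect, $\varphi$ maps its children onto those of $\varphi(u)$.

For an active $u$, let $\mathcal A(u)$ consist of $u$ and the descendants joined to it
by a path of active vertices. Let $\df(u)$ be the number of defects in
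$\mathcal A(u)$, with $\df(u)=0$ for quiet $u$. Then
$|\mathcal A(u)|\le(D+1)\df(u)$. We write $\mathcal G(h)$ for the event that
$\df(u)\le K$ at all heights up to $h$, and $F(P,h)$ for the probability that it
fails.

On $\mathcal G(h)$, a vertex of height at most $h$ has at most $K$ defects exactly $D$
levels below it. Summing over heights, at most a fraction $\gamma$ of the leaves of any
vertex $u$ lie below a defect of height at most $\min(h,h(u))-D$. Also, $\bm w_v$ and
$\bm w_{\varphi(v)}$ agree on every leaf of $v$ whose path to $v$ contains no defect.
This has two consequences on $\mathcal G(h)$.
\begin{enumerate}
\item[(G1)] If $b$ is quiet, $h(b)\le h$ and $v$ is at most $j$ levels below $b$, then
$\|\bm w_v-\bm w_{\varphi(v)}\|_1\le2^{j+1}\gamma\,2^{h(v)}$. The two vectors are
equal if $h(b)\le D$.
\item[(G2)] If $h(u)\le h+k$, then $\bm w_u$ is within $2\gamma\,2^{h(u)}$, in
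$\|\cdot\|_1$, of a sum of at most $2^{k+D}$ vectors of signed vertices of $T$.
\end{enumerate}
For (G2), take the images of the descendants of $u$ at height
$\max(0,\min(h,h(u))-D)$.

\subsection{Close vectors have close censuses}

The tree $T'$ depends on every sample, so (F1) does not apply to it directly. We use a
cavity argument, at the cost of one sample every $k$ levels.

\begin{lemma}
\label{lem:cavity}
Except with probability $2P[F(P-1,h)+N^{-2}]$, the following holds. If a vertex $v$ of
$T'$ and a signed vertex $a$ of $T$ have the same height $s\le h+k$, and
$\|\bm w_v-\bm w_a\|_1\le2^{j+1}\gamma\,2^s$, then $|W_v^\nu-W_a^\nu|\le2/\ell$ for
all $\nu$.
\end{lemma}

\begin{proof}
Fix $\nu$, and draw $T^\nu$ from the posterior given the other $P-1$ samples. Let
$\mathcal U$ consist of the sums of at most $2^{k+D}$ vectors of signed vertices of
$T^\nu$, with entries clipped to $[-1,1]$. Then $\log|\mathcal U|\le C\ell\,2^{k+D}$.

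The pair $(T^\nu,T)$ has the law of $(T,T')$ with $P-1$ samples. By (G2), except with
probability $F(P-1,h)$, every $\bm w_a$ of height $s\le h+k$ is within $2\gamma\,2^s$
of an element of $\mathcal U$.

Consider the event that
\begin{equation}
 |(\bm w_u-\bm U)\cdot X^\nu|\le(2\theta)^{h(u)}/\ell
 \label{eq:list}
\end{equation}
for all signed vertices $u$ of $T$ and all $\bm U\in\mathcal U$ such that
$\|\bm w_u-\bm U\|_1\le2^{j+2}\gamma\,2^{h(u)}$. Given $T$, the sample $X^\nu$ is
independent of $T^\nu$. Since $(2\theta)^2=2^{1+\beta}$ and $2^{\beta D}\ge4^k$, (F1)
bounds each failure probability by $2\exp[-2^D4^k/(C\ell^4)]$. As $2^k\gg\ell^5$, the
event fails with probability at most $N^{-2}$.

The triples $(T,X,T^\nu)$ and $(T',X,T^\nu)$ have the same law, so the same bound
holds with $T'$ in place of $T$. An element of $\mathcal U$ close to $\bm w_a$ is also
close to $\bm w_v$. We apply Eq.~\eqref{eq:list} to both vectors, and take a union
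bound over $\nu$.
\end{proof}

\subsection{Defects do not accumulate}

\begin{lemma}
\label{lem:step}
Suppose that $T$ and $T'$ satisfy (R1)--(R4), and that the conclusion of
Lemma~\ref{lem:cavity} holds. Then $\mathcal G(h+k)$ holds, for $\ell$ large.
\end{lemma}

\begin{proof}
Otherwise, take a lowest vertex $u$ with $\df(u)>K$. Then $\df(u)\le2K+1$, and
$\mathcal G(h(u)-1)$ holds. Call \emph{pieces} the quiet children of the vertices of
$\mathcal A(u)$. Their number is $p=O(D)$. With the pieces labeled by their images,
$\mathcal A(u)$ becomes a template.

Compare the censuses of this template with those of $T'$, on $\mathcal A(u)$ and down
to $j$ levels below the pieces. By (G1) and Lemma~\ref{lem:cavity}, they differ by at
most $2p/\ell<\ell^{-1/2}$. They coincide at heights below $\log\ell$. By (R1), each
pair of corresponding signs differs on only $o(P)$ samples. By (R2), at most $K_0$
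vertices of $\mathcal A(u)$ are atypical in $T'$. So (R3) applies, and the images of
the pieces form at most $K_1$ groups.

Call a defect of $\mathcal A(u)$ \emph{witnessed} in either of two cases.
\begin{itemize}
\item Both children are quiet. They are its two witnesses.
\item Exactly one child is quiet, and the other child has a quiet child. The witnesses
are the quiet child and the quiet grandchild selected in the definition of $\varphi$.
\end{itemize}
If $\mathcal A(u)$ has $n$ vertices with two active children, it has at most $2n$
unwitnessed defects. It also has $n+1$ vertices with no active child, and these are
witnessed defects. Hence more than $K/3$ defects are witnessed, and at least $K_2$ of
these are typical.

Consider a typical witnessed defect. Its witnesses $b,b'$ are at distance $n=2$ or
$n=3$ in $T'$. With $\lambda=\lambda_{h(b)}\lambda_{h(b')}$, the sample average of
$S_bS_{b'}$ is at least $\lambda\theta^n-2\delta_2$. The two witnesses have disjoint
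supports. By (G1), their images are thus neither the same vertex nor a parent and its
child. Since the vertex is a defect, the images either have opposite signs or are at
distance at least $n+2$. In both cases, the test $S_{\varphi(b)}S_{\varphi(b')}$ has
mean at most $\lambda\theta^{n+2}\le\lambda\theta^n-4\delta_2$. Its sample average is
within $o(1)$ of that of $S_bS_{b'}$, so it fails at tolerance $\delta_2$.

Each piece is a witness at most twice. By (G1), distinct pieces have distinct images,
even up to sign. This contradicts (R4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Lemmas~\ref{lem:regular}--\ref{lem:step} give
\[
 F(P,h+k)\le2P\,F(P-1,h)+C/N,\qquad F(P,0)=0 .
\]
We iterate $\lceil\ell/k\rceil=o(\log N)$ times. Since
$(2P)^{\lceil\ell/k\rceil}=N^{o(1)}$, the event $\mathcal G(\ell)$ and the conclusion
of Lemma~\ref{lem:cavity} at all heights hold with probability $1-o(1)$.

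Each tree has only $N^{o(1)}$ vertices within distance $\sqrt\ell$ of its root. By
Hoeffding's inequality, with probability $1-o(1)$, all such vertices of $T'$ are
typical, and no test $S_aS_{a'}$ on such vertices of $T$ fails at tolerance
$\delta_2$. If the root of $T'$ were active, it would have a witnessed defect within
distance $K(D+1)$. The argument of Lemma~\ref{lem:step} would then produce a failing
test. So the root is quiet with probability $1-o(1)$.

For fixed $d$, the map $\varphi$ is then an isomorphism on the first $d$ levels, with
a common sign, and $\|\bm w_v-\bm w_{\varphi(v)}\|_1\le2\gamma N$ there. By (F1) and
(F2), the majorities of a fresh sample at depth $d$ of $T'$ agree with those of their
images, with probability $1-o(1)$. We run BP on these majorities, and fix the global
sign using a diverging number $o(\log N)$ of labeled samples set aside in advance. By
(F3) and (F5), the limiting error tends to $\Err_{\rm BP}$ as $d\to\infty$. No learner
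can do better than BP on the true tree.
\end{proof}

\section{The low-noise phase}
\label{app:low}

We prove Theorem~\ref{thm:main}(iii). Expand $r^{-\ell/2}\bm x$ in the orthonormal
Haar basis of the tree, and call its coordinates $\Phi_a$. They are $W_{\rm root}$
and, for each internal vertex at depth $t$ with children $v_1,v_2$, the contrast
$r^{-t/2}(W_{v_1}-W_{v_2})/(2\theta)$. By (F2), each converges in $L^2$ as
$\ell\to\infty$. They are orthogonal, by symmetry under the exchange of subtrees, and
$s_a=\E\Phi_a^2\le Cr^{-t}$.

For $r>\sqrt2$, the series $\sum_as_a^2\le C\sum_t(2/r^2)^t$ converges uniformly in
$\ell$. For two independent samples, $r^{-\ell}\bm x\cdot\bm x'$ therefore converges
in $L^2$ to $\mathcal K(\Phi,\Phi')=\sum_a\Phi_a\Phi'_a$. These inner products are
unchanged by $g$.

In the limit, $\Phi$ belongs almost surely to the separable Hilbert space with
distance
\begin{equation}
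 \rho(\Phi,\Phi')^2=\sum_as_a(\Phi_a-\Phi_a')^2
 =\E\big[(\mathcal K(\Phi,\Phi'')-\mathcal K(\Phi',\Phi''))^2\,\big|\,\Phi,\Phi'\big],
 \label{eq:rho}
\end{equation}
where $\Phi''$ is a third independent sample. The vector $\Phi$ determines all the
limiting censuses $W_v$. By (F3) and (F5), it allows $y$ to be predicted with error
$\Err_{\rm BP}$.

An infinite sequence of independent samples is almost surely dense in the support of
$\Phi$, so the distances to these samples determine $\Phi$. By martingale convergence,
the distances to a large fixed number $m$ of them allow an error arbitrarily close to
$\Err_{\rm BP}$. Local averaging in $\mathbb R^m$ with a Gaussian kernel is
universally consistent~\cite{dk1989}. It therefore approaches this error with finitely
many labeled samples. By Eq.~\eqref{eq:rho}, finitely many further samples estimate
all the required distances to any accuracy.

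The resulting score is a continuous function of finitely many inner products between
distinct samples. We add a small continuous noise to avoid ties, and predict its sign.
The error of this rule converges as $\ell\to\infty$, which proves the claim.

\section{The generative staircase}
\label{app:gen}

We prove Theorem~\ref{thm:gen}. The entropy $\mathcal H_h$ of the leaves of a tree of
height $h$ satisfies $\mathcal H_{h+1}=2\mathcal H_h-I_h$. Hence
\[
 2^{-h}\mathcal H_h=\log2-\sum_{t<h}2^{-t-1}I_t .
\]
It suffices to prove the lower bound without hidden signs, and the upper bound with
them.

\emph{Lower bound.} If $cI_h>1$ for all $h$, reveal the tree, which gives
$\mathcal L_\ell\ge2^{-\ell}\mathcal H_\ell$. Otherwise, let $h_0$ be the first height
with $cI_{h_0}<1$. Reveal the coordinates of each block, with the blocks in random
order, and all the types $Z$ at height $\lfloor\kappa\ell\rfloor$. The remaining
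entropy is that of the test row of $Y$, given its training rows and $Z$. By
Lemma~\ref{lem:entropy}(b) and the chain rule, this conditional law has mean relative
entropy $o(N)$ with respect to independent blocks. Each test block has the correct
marginal after averaging over $Z$. The remaining entropy is therefore
$N2^{-h_0}\mathcal H_{h_0}-o(N)$.

\emph{Upper bound.} Let $\mathcal F_t$ be the unordered collection of subtrees of
height $t$, each known up to its automorphisms and a global sign. Suppose that
$cI_t>1+2\delta$ with $\delta>0$. Given $\mathcal F_t$, accept two subtrees $a,a'$,
with a choice of relative sign, if
\[
 \prod_{\nu}(1+\theta^2m_a^\nu m_{a'}^\nu)\ge N^{1+\delta}
 \qquad\text{and}\qquad
 \frac1P\sum_\nu S_a^\nu S_{a'}^\nu\ge\frac{\lambda_t^2(\theta^2+\theta^4)}2 .
\]
Here $m_a^\nu$ is the posterior mean of the root of $a$ given its leaves in sample
$\nu$.

By Hoeffding's inequality, there is $\delta'>0$ such that true siblings are rejected,
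and any given wrong choice is accepted, with probability at most $N^{-\delta'}$. Each
subtree has only $N^{o(1)}$ wrong choices within distance $\sqrt\ell$. For more
distant subtrees, the joint law is at most twice the product law. By Markov's
inequality, each is accepted with probability at most $2N^{-1-\delta}$.

The sibling and the relative sign are thus identified for all but a polynomially small
expected fraction of the subtrees. Fano's inequality gives
$\mathcal H(\mathcal F_{t+1}\mid\mathcal F_t,X)=o(N)$. If $cI_t>1$ for all $t<h$, it
follows that
\[
 N\mathcal L_\ell\le\mathcal H(\mathcal F_h\mid X)+\mathcal H(g\bm x^0\mid\mathcal F_h)
 \le o(N)+N2^{-h}\mathcal H_h .
\]
Taking $h=h_0$, or $h\to\infty$ if there is no such height, proves
Eq.~\eqref{eq:stair}.

\end{document}
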